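# The Minimax Limit of Second-Order-Free Loss Estimation for High-Dimensional PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Un-EM-BSDE method of Seo, Lee and Lee estimates the mean squared PDE residual without second derivatives by multiplying two independent averages of one-step errors. We determine how far the error of this loss estimate can be reduced. We work in the small-step limit, with bounded residual and diffusion-weighted Hessian, loss at most $\lambda$, and Euler–Maruyama bias at most a fixed $b\in(0,1)$. With $n$ network queries, Un-EM-BSDE has worst-case mean squared error $\Omega(\sqrt\lambda/n)$ for every fixed choice of shot counts. We construct a sequential estimator, still unbiased and second-order-free, that uses $n$ queries in expectation and has mean squared error at most

$$(1+o(1))\sqrt{\frac{2}{\pi e}}\;\frac{b\,\lambda\,\Lambda}{n},\qquad \Lambda=\log\min\{d,1/\lambda\}.$$

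We then give a linear PDE on which no black-box estimator, even a biased and adaptive one, achieves a smaller constant. The asymptotics hold as $d\to\infty$ and $\lambda\to0$ with $\Lambda/\lambda\ll n\le e^d$.

## 1 Introduction

BSDE solvers judge a candidate solution by its one-step errors along a forward diffusion. Park and Tu (2025) showed that squaring the Euler–Maruyama (EM) error adds a Hessian term to the squared PDE residual. Seo, Lee and Lee (2026) remove this bias by multiplying the averages of two independent groups of $M_1$ and $M_2$ errors, called shots. Their Theorem 4.3 gives conditions under which this Un-EM-BSDE estimator has no more variance than the biased ones.

That comparison leaves open how small the variance can be. The question matters most when the loss is small, as it is when one validates a trained network or compares two of them.

In this regime a fixed shot count faces two conflicting demands. The variance of the product does not vanish at an exact solution, which calls for many shots per point. The loss may also come from a small set of points, which calls for many points with few shots each.

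**Table 1.** Worst-case mean squared error, multiplied by $n$, in the model and regime of Section 3.1. Here $c_*=\sqrt{2/(\pi e)}\approx0.484$. Implied constants depend on $b$.

| Estimator | $n\times$ error |
|---|---|
| Un-EM-BSDE, $M_1=M_2=5$ | $\Omega(1)$ |
| Un-EM-BSDE, best fixed $M_1,M_2$ | $\Omega(\sqrt\lambda)$ |
| Exact residual at every point (FS-PINNs) | $\Omega(d\lambda)$ |
| Any non-adaptive estimator, if $n\ge\Lambda^2/\lambda$ | $\Omega(\lambda\Lambda^2)$ |
| **Seq-EM-BSDE (this paper)** | $\le(c_*+o(1))\,b\lambda\Lambda$ |
| **Any estimator** | $\ge(c_*-o(1))\,b\lambda\Lambda$ |

We resolve the conflict by using the product estimator itself to decide when to stop shooting.

- We introduce **Seq-EM-BSDE**, which abandons a run of shots at the latest when its estimate of the squared residual ceases to be positive. A reweighting keeps the result unbiased.
- We prove that its worst-case error is proportional to the loss level $\lambda$, up to the factor $\Lambda\le\log d$.
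- We prove a matching lower bound, including the constant, for all estimators that query the candidate as a black box. Estimators that fix their queries in advance lose another factor $\Lambda$ once $n\ge\Lambda^2/\lambda$.

Like the variance theorem of Seo et al., these results concern the value of the loss as $\Delta t\to0$. We make no claim about gradient variance or training time. The upper bound holds for every equation of the form (1). The lower bounds are proved for one linear equation with degenerate diffusion.

## 2 Related Work

**Unbiased residual losses.** Multiplying independent errors goes back to double sampling (Baird, 1995), and Hu et al. (2025) use it for physics-informed networks. The Shotgun method (Xu and Zhang, 2025) reduces the bias by averaging. These methods, like Un-EM-BSDE, use a fixed number of samples per point.

**Nested simulation and bandits.** Our target is the second moment of a conditional expectation. Sun, Apley and Staum (2011) optimize a fixed inner sample size for the corresponding variance. Adaptive inner sampling has been studied for tail probabilities (Broadie, Du and Moallemi, 2011), for finding a rare biased coin (Jamieson, Haas and Recht, 2016), and for quantiles and trimmed means (Wang et al., 2022). The preprint arXiv:2612.50848 compares adaptive and preassigned sampling for nested expectations, and its lower bounds also use mixtures of signed drifts over many scales. We know of no earlier work that gives the small-loss constant of Theorem 4.3 or its dependence on $d$.

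**Techniques.** Our survival probability is an instance of the reverse-martingale update of Łatuszyński et al. (2011), combined with splitting and Horvitz–Thompson weights. The lower bound uses an explicit supersolution in the manner of Davis (1976), built on the critical square-root boundary of Shepp (1967). Rotation invariance is a standard tool against adaptive matrix queries (Wimmer, Wu and Zhang, 2014; Simchowitz, El Alaoui and Recht, 2018).

## 3 Preliminary

### 3.1 Problem setup

On $[0,T]\times\mathbb R^d$, consider

$$\mathcal L[u]:=\partial_tu+\mu\cdot\nabla u+\tfrac12\mathrm{Tr}[\sigma^T(\nabla^2u)\sigma]=\phi(t,x,u,\nabla u).\tag{1}$$

Let $dX_t=\mu\,dt+\sigma\,dW_t$ with $X_0=x_0$, and let $\nu$ be the law of $(t,X_t)$ for uniform $t$. For a candidate $u\in C^{1,2}$, define

$$r=\mathcal L[u]-\phi,\qquad H=\sigma^T(\nabla^2u)\sigma,\qquad s^2=\tfrac12\mathrm{Tr}[H^2].$$

The target is the loss $L(u)=\mathbb E_\nu[r^2]$. The bias of the EM-BSDE loss is $B(u)=\mathbb E_\nu[s^2]$. As under a soft constraint, $u$ need not satisfy the terminal condition.

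**Shots.** As $\Delta t\to0$, the one-step error with increment $\sqrt{\Delta t}\,\xi$ converges:

$$\frac{u(t+\Delta t,\,x+\mu\Delta t+\sqrt{\Delta t}\,\sigma\xi)-u-\phi\,\Delta t-\sqrt{\Delta t}\,\nabla u^T\sigma\xi}{\Delta t}\;\longrightarrow\; e(\xi):=r+\tfrac12\big(\xi^TH\xi-\mathrm{Tr}H\big).$$

We work with this limit. A *shot* is $e=e(\xi)$ with $\xi\sim\mathcal N(0,I_d)$. By Appendix D of Seo et al. and Gaussian hypercontractivity,

$$\mathbb E[e]=r,\qquad \mathbb V[e]=s^2,\qquad \mathbb E(e-r)^4\le15s^4,\qquad \|e-r\|_q\le(q-1)s\quad(q\ge2).\tag{2}$$

Averaging $e(\xi)$ over the $d$ coordinate vectors scaled by $\sqrt d$ gives $r$ exactly.

**Queries.** An estimator knows the equation and may sample from $\nu$ for free. It accesses $u$ through two kinds of query, each of unit cost, at points of its choice.

- A *point query* returns $(u,\partial_tu,\nabla u)(t,x)$.
- A *step query* returns $e(\xi)$ and $H\xi$ for a chosen $\xi$.

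Queries may be randomized and adaptive. Our estimator does not use $H\xi$; allowing it only strengthens the lower bounds.

**Risk.** Let $\mathcal U$ be the set of candidates satisfying

$$|r|\le1\ \text{ and }\ s\le1\quad\nu\text{-a.s.},\qquad L(u)\le\lambda,\qquad B(u)\le b.$$

An estimator has *budget* $n$ if it makes at most $n$ queries in expectation for every $u\in\mathcal U$. Its risk is

$$\mathcal R(\hat L)=\sup_{u\in\mathcal U}\mathbb E\big(\hat L-L(u)\big)^2.$$

Put $\Lambda=\log\min\{d,1/\lambda\}$. Asymptotic statements refer to the regime

$$b\in(0,1)\text{ fixed},\qquad d\to\infty,\qquad\lambda\to0,\qquad n\lambda/\Lambda\to\infty,\qquad n\le e^d.\tag{R}$$

The condition $n\lambda/\Lambda\to\infty$ says that the rate $\lambda\Lambda/n$ improves on the risk $\lambda^2$ of always answering zero. Throughout, $C$ denotes an absolute constant that may change between occurrences.

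### 3.2 Error of the existing estimators

At a fixed point, the Un-EM-BSDE estimator $\hat\ell_{\rm UEM}^{M_1,M_2}$ has mean $r^2$ and variance

$$\Big(\frac1{M_1}+\frac1{M_2}\Big)r^2s^2+\frac{s^4}{M_1M_2}.\tag{3}$$

All our lower bounds use one linear equation, the *hard equation* of Appendix A. It has $\mu=0$, $\phi=0$ and a smooth, bounded, diagonal $\sigma(t)$, and it depends only on $d$ and $b$.

**Proposition 3.1 (Fixed shot counts).** *Let $d\ge3$, $b\in(0,1)$, $\lambda\le b/4$ and $M=M_1+M_2$. On the hard equation, the average of $\hat\ell_{\rm UEM}^{M_1,M_2}$ over independent points from $\nu$, with budget $n$, satisfies*

$$n\,\mathcal R\ \ge\ \frac{b\lambda M}{4}+\frac{4b^2}{M}\ \ge\ 2b^{3/2}\sqrt\lambda.$$

*Averaging the exact value of $r^2$, at $d$ queries per point, gives $n\mathcal R\ge bd\lambda/4$.*

One could instead randomize the shot count, as multilevel methods do. Call an estimator *non-adaptive* if it draws its whole list of queries before seeing any answer.

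**Proposition 3.2 (Non-adaptive estimators).** *Assume (R) and $n\ge\Lambda^2/\lambda$. On the hard equation, every non-adaptive estimator with budget $n$ eventually satisfies $\mathcal R\ge c_b\lambda\Lambda^2/n$, where $c_b>0$ depends only on $b$.*

The proofs are in Appendices A and D.

## 4 Proposed Method

### 4.1 Seq-EM-BSDE

Given shots $e_1,\dots,e_k$, averaging the Un-EM-BSDE product over all splits into two groups gives

$$U_k=\frac1{k(k-1)}\sum_{i\ne j}e_ie_j.$$

For $k\ge3$, let $U_k^{(i)}$ be the same statistic with $e_i$ deleted. Since $U_k$ is the average of the $U_k^{(i)}$,

$$\bar U_k:=\frac1k\sum_{i=1}^k\big(U_k^{(i)}\big)^+\ \ge\ U_k^+.$$

The ratio $U_k^+/\bar U_k$, with $0/0=0$, is therefore a probability. It equals zero when $U_k\le0$, and it equals one when all the $U_k^{(i)}$ are positive.

> **Algorithm 1** Seq-EM-BSDE loss at a point $(t,x)$
>
> **Input:** intensity $a\in(0,1]$ and integer depth $K\ge4$.
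>
> 1. Draw two shots $e_1,e_2$.
> 2. Independently start $\mathrm{Poisson}(aU_2^+)$ *tested* branches and $\mathrm{Poisson}(1/K)$ *untested* branches. Each branch extends $e_1,e_2$ with its own shots $e_3,\dots,e_K$, one at a time.
> 3. After shot $k\ge3$, a tested branch is kept with probability $U_k^+/\bar U_k$ and is otherwise discarded. Untested branches are always kept.
> 4. For each branch remaining after shot $K$, set $\omega=aU_K^++1/K$. If $K<d$, let $\hat\rho$ be a fresh copy of $\hat\ell_{\rm UEM}^{K,K}$. Otherwise compute $\hat\rho=r^2$ from $d$ coordinate steps.
> 5. **Return** $\hat\ell_{\rm Seq}$, the sum of $\hat\rho/\omega$ over the remaining branches.

The algorithm uses only one-step errors, so it is second-order-free.

**Lemma 4.1 (Unbiasedness of the Seq-EM-BSDE loss).** *For all $a$ and $K$, $\mathbb E[\hat\ell_{\rm Seq}]=r^2$.*

The proof needs only that the shots are i.i.d. and integrable. If step 4 always uses the product estimator, then at any finite $\Delta t$ the algorithm has exactly the same mean as Un-EM-BSDE.

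### 4.2 Variance of the Seq-EM-BSDE

**Theorem 4.2.** *Suppose that $|r|\le1$ and $s\le1$ at $(t,x)$. Put $\delta=1/K$ if $K<d$, and $\delta=0$ otherwise. Then*

$$\mathbb E[\text{number of queries}]\le a\,c_*s^2\log K+C(1+aKr^2),\tag{4}$$

$$\mathbb E\big[\hat\ell_{\rm Seq}^2\big]\le\frac{1+C\sqrt a}{a}\,(r^2+\delta).\tag{5}$$

At an exact solution, the variance floor $\delta$ thus costs only $O(\log K)$ queries. The floor vanishes altogether at expected cost $O(\log d)$. Lemma 4.1 and Theorem 4.2 are proved in Appendix B.

### 4.3 Optimality of the Seq-EM-BSDE

**Theorem 4.3 (Minimax risk).** *Assume (R), and let $c_*=\sqrt{2/(\pi e)}$.*

1. *Take $a=\Lambda^{-1/2}$ and $K=\min\{d,\lceil\sqrt\Lambda/\lambda\rceil\}$. For every equation (1), averaging $\hat\ell_{\rm Seq}$ over a suitable number of independent points from $\nu$ gives an unbiased estimator with budget $n$ and*
$$\mathcal R\le(c_*+o(1))\,\frac{b\lambda\Lambda}{n}.$$
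2. *On the hard equation, every estimator with budget $n$ satisfies*
$$\mathcal R\ge(c_*-o(1))\,\frac{b\lambda\Lambda}{n}.$$

The constant has a direct interpretation. When $r=0$, the statistic $kU_k$ is close in law to $s^2(Y^2-1)$ with $Y\sim\mathcal N(0,1)$, and $\mathbb E(Y^2-1)^+=c_*$. About $ac_*s^2/k$ tested branches therefore reach shot $k$, and summing over $k$ gives the logarithm. The lower bound spreads the loss evenly over all scales of $|r|$, so that no part of this sum can be skipped. The proof is in Appendix C.

## 5 Conclusion

Choosing shot counts sequentially improves the worst-case error of the Un-EM-BSDE loss estimate from at least order $\sqrt\lambda/n$ to order $\lambda\Lambda/n$, while keeping it unbiased and second-order-free. In regime (R), the resulting constant cannot be improved over the class of equations (1) in the black-box model.

The lower-order terms decay slowly, and we report no experiments. The optimal constant for uniformly elliptic equations and the corresponding problem for parameter gradients are left open.

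## A The Hard Equation and Proof of Proposition 3.1

Let $p=d-1$ and write $x=(x_1,z)\in\mathbb R\times\mathbb R^p$. Take $T=1$, $x_0=0$, $\mu=0$, $\phi=0$ and

$$\sigma(t)=\mathrm{diag}\big(\sigma_1(t),\sigma_2(t)I_p\big).$$

Here $\sigma_1,\sigma_2$ are smooth with values in $[0,1]$. For some $t_0\in(0,1)$, the function $\sigma_1\not\equiv0$ vanishes on $[t_0,1]$, and $\sigma_2$ vanishes on $[0,t_0]$. Since $b<1$, we can choose $t_0$, $\sigma_2$ and a bump $\chi\in C_c^\infty((0,1);[0,1])$ so that

$$\int_0^1\sigma_2^4\cdot\int_0^1\chi^2=b.$$

After time $t_0$, the first coordinate of $X$ is a frozen, nondegenerate Gaussian variable. Let $\Psi$ be its distribution function. For symmetric $p\times p$ matrices $A_1,\dots,A_J$, define the smooth candidate

$$u(t,x)=\tfrac12\sum_{j=1}^J\chi_j(x_1)\,z^TA_jz,\qquad\chi_j(x_1)=\chi\big(J\Psi(x_1)-j+1\big).\tag{6}$$

The $\chi_j$ have disjoint supports. For $t\le t_0$ the process has $z=0$, so $r=s=0$. For $t>t_0$, on the support of $\chi_j$, the only nonzero block of $H$ is $\sigma_2^2\chi_jA_j$, and $r=\frac12\mathrm{Tr}H$. Hence

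$$L(u)=\frac bJ\sum_j\big(\tfrac12\mathrm{Tr}A_j\big)^2,\qquad B(u)=\frac bJ\sum_j\tfrac12\|A_j\|_F^2.$$

In particular, $u\in\mathcal U$ whenever $L(u)\le\lambda$ and, for all $j$, $|\mathrm{Tr}A_j|\le2$ and $\|A_j\|_F^2\le2$.

**Each query to (6) is determined by one product of one $A_j$ with a vector.** The index $j$ is determined by $x_1$. For a point query, or a step query with $t\le t_0$, the vector is $z$. For a step query with $t>t_0$, it consists of the last $p$ coordinates of $\xi$.

*Proof of Proposition 3.1.* Take $J=\lceil b/\lambda\rceil$ and $A_1=\mathrm{diag}(1,1,0,\dots,0)$. Let $A_j=\mathrm{diag}(1,-1,0,\dots,0)$ for $j\ge2$. Then $u\in\mathcal U$.

Jensen's inequality gives $\mathbb E_\nu s^4\ge b^2$ and $\mathbb E_\nu r^4\ge b^2/J\ge b\lambda/2$. Therefore

$$\mathbb V_\nu[r^2]\ge b\lambda/2-\lambda^2\ge b\lambda/4.$$

By (3), the variance from one point is at least $b\lambda/4+4b^2/M^2$, and there are at most $n/M$ points. With exact residuals, the variance from one point is at least $b\lambda/4$, and there are at most $n/d$ points. ∎

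## B Proofs of Lemma 4.1 and Theorem 4.2

For a sequence of i.i.d. shots, put

$$m_k=U_2^+\prod_{j=3}^k\frac{U_j^+}{\bar U_j}.$$

**Lemma B.1.** *For every $k\ge2$ and every nonnegative symmetric function $f$ of $e_1,\dots,e_k$, we have $\mathbb E[m_kf]=\mathbb E[U_k^+f]$.*

*Proof.* The case $k=2$ is the definition. For $k\ge3$, the function $\tilde f=fU_k^+/\bar U_k$ is symmetric. Apply the induction hypothesis conditionally on $e_k$, and then use exchangeability:

$$\mathbb E[m_kf]=\mathbb E[m_{k-1}\tilde f]=\mathbb E[U_{k-1}^+\tilde f]=\mathbb E[\bar U_k\tilde f]=\mathbb E[U_k^+f].\qquad∎$$

*Proof of Lemma 4.1.* The variable $\omega$ is a symmetric function of the shots, and $\hat\rho$ is independent of them. By Lemma B.1,

$$\mathbb E[\hat\ell_{\rm Seq}]=\mathbb E\Big[\frac{am_K+1/K}{\omega}\Big]\,\mathbb E[\hat\rho]=r^2.\qquad∎$$

### B.1 Proof of the cost bound (4)

Let $\bar e$ and $\hat s^2$ be the sample mean and unbiased sample variance of $k$ shots. Then $U_k=\bar e^2-\hat s^2/k$, so

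$$k\,U_k^-\le|\hat s^2-s^2|+(s^2-k\bar e^2)^+.$$

Both terms vanish if $s=0$. Otherwise (2) gives $\mathbb E|\hat s^2-s^2|\le Cs^2/\sqrt k$. Among intervals of a given length, the centered one has the largest standard Gaussian mass. The Berry–Esseen theorem therefore gives

$$\mathbb E\Big(1-\frac{k\bar e^2}{s^2}\Big)^+=\int_0^1\mathbb P\Big(\frac{\sqrt k\,|\bar e|}{s}\le\sqrt v\Big)dv\le\mathbb E(1-Y^2)^++\frac C{\sqrt k}.$$

With $\varphi$ the standard normal density, $\mathbb E(1-Y^2)^+=[y\varphi(y)]_{-1}^1=c_*$. Since $\mathbb EU_k=r^2$,

$$\mathbb EU_k^+\le r^2+\frac{s^2}k\Big(c_*+\frac C{\sqrt k}\Big).\tag{7}$$

By Lemma B.1, the expected number of tested branches remaining after shot $k$ is $a\,\mathbb EU_k^+$. Untested branches use at most one shot in expectation. Step 4 costs at most $2K$ per branch. Counting also the first two shots and one point query at $(t,x)$, the expected cost is at most

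$$4+a\sum_{k=2}^{K-1}\mathbb EU_k^++2K\,\mathbb E\omega.$$

Substituting (7) proves (4). ∎

### B.2 Proof of the second-moment bound (5)

Put $\kappa=1/(aK)$, so that $\omega=a(U_K^++\kappa)$. The first lemma controls the weights. The second controls the dependence between branches caused by their shared first two shots.

**Lemma B.2.** *The ratio $Q=(r^2+\kappa)/(U_K^++\kappa)$ satisfies $\mathbb EQ^3\le1+C\sqrt a$.*

*Proof.* With $\epsilon_i=e_i-r$,

$$U_K-r^2=2r\bar\epsilon+\frac K{K-1}\bar\epsilon^{\,2}-\frac1{K(K-1)}\sum_i\epsilon_i^2.$$

By (2) and the Marcinkiewicz–Zygmund inequality, $\|\bar\epsilon\|_{12}\le C/\sqrt K$. Hence $\|U_K-r^2\|_6\le C(|r|/\sqrt K+1/K)$.

Set $v=K(r^2+\kappa)\ge1/a$ and $\Delta=|U_K-r^2|/(r^2+\kappa)$. Then $\|\Delta\|_6\le C/\sqrt v$. On $\{\Delta\le1/2\}$ we have $Q^3\le(1-\Delta)^{-3}\le1+14\Delta$. The complement has probability at most $C/v^3$, and $Q\le av$ always. Thus $\mathbb EQ^3\le1+C\sqrt a+Ca^3$. ∎

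**Lemma B.3.** *The variable $g=\mathbb E[m_K\mid e_1,e_2]$ satisfies $\mathbb Eg^3\le C(r^2+1/K)$.*

*Proof.* If $s\le|r|$, then $g\le|e_1e_2|$ and (2) give $\mathbb Eg^3\le Cr^6$. Assume from now on that $s>|r|$.

*Step 1: a random-walk estimate.* Let $S'$ be a walk started at $0$ whose steps are distributed as $|r|\pm(e-r)$, for one fixed sign. We claim that for $x\ge0$ and $l\ge1$,

$$\mathbb P\Big(\min_{k\le l}S'_k\ge-x\Big)\le65\Big(1+\frac xs\Big)^2\Big(\frac{|r|}s+\frac1{\sqrt l}\Big).\tag{8}$$

Let $S^*_l=\max_{0\le k\le l}S'_k$. Kac's (1954) formula states that $\mathbb ES^*_l-\mathbb ES^*_{l-1}=\mathbb E(S'_l)^+/l$. The right side is at most $|r|+s/\sqrt l$. Moreover,

$$S^*_{l+j}-S^*_l\ge\big((S'_{l+j}-S'_l)-(S^*_l-S'_l)\big)^+.$$

The two inner differences are independent. By time reversal, the second has the law of $-\min_{k\le l}S'_k$. Taking expectations,

$$\mathbb P\Big(\min_{k\le l}S'_k\ge-x\Big)\,\mathbb E(S'_j-x)^+\le j\big(|r|+s/\sqrt l\big).$$

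The centered sum $S'_j-j|r|$ has variance $js^2$ and fourth moment at most $15j^2s^4$. By Hölder's inequality, its positive part has mean at least $s\sqrt j/(2\sqrt{15})\ge s\sqrt j/8$. The choice $j=\lceil64(1+x/s)^2\rceil$ gives $\mathbb E(S'_j-x)^+\ge s$, which proves (8).

*Step 2: survival.* Let $S_k=e_1+\dots+e_k$. A surviving tested branch has $U_k>0$ for $2\le k\le K$. This means $S_k^2>\sum_{i\le k}e_i^2\ge e_k^2$, so $S_k$ and $S_{k-1}$ have the same sign.

The walk $\mathrm{sign}(S_2)(S_{k+2}-S_2)$ therefore stays above $-|S_2|$ for $K-2$ steps. Raising its drift to $|r|$ only makes this more likely. By (8),

$$g\le65\,|e_1e_2|\Big(1+\frac{|e_1+e_2|}s\Big)^2\Big(\frac{|r|}s+\sqrt{\frac2K}\Big).$$

Since $|r|<s$, (2) gives $\|e\|_q\le qs$. Hence $\|g\|_3\le C(|r|+K^{-1/2})$, and the lemma follows. ∎

We now prove (5). Given $e_1,e_2$, the output is a compound Poisson sum. Its second moment, combined with Lemma B.1, gives

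$$\mathbb E\hat\ell_{\rm Seq}^2=\mathbb E[\hat\rho^2]\,\mathbb E[1/\omega]+\mathbb EG^2,\qquad G=r^2\,\mathbb E\Big[\frac{am_K+1/K}\omega\,\Big|\,e_1,e_2\Big].$$

We have $\mathbb E\hat\rho^2\le(r^2+\delta)^2\le(r^2+\delta)(r^2+\kappa)$ and $1/\omega=Q/(a(r^2+\kappa))$. By Lemma B.2, the first term is at most $(1+C\sqrt a)(r^2+\delta)/a$.

For the second term, put $w=r^2/(U_K^++\kappa)$ and $G_1=\mathbb E[m_Kw\mid e_1,e_2]$. Then $0\le G\le G_1+r^2$. Two applications of the Cauchy–Schwarz inequality give

$$\mathbb EG_1^2\le\mathbb E[m_K\,g\,w^2]\le\big(\mathbb E[m_Kg^2]\big)^{1/2}\big(\mathbb E[m_Kw^4]\big)^{1/2}.$$

By Lemma B.3, $\mathbb E[m_Kg^2]=\mathbb Eg^3\le C(r^2+\kappa)$. By Lemmas B.1 and B.2,

$$\mathbb E[m_Kw^4]=\mathbb E[U_K^+w^4]\le r^2\,\mathbb Ew^3\le\frac{Cr^4}{r^2+\kappa}.$$

Thus $\mathbb EG^2\le Cr^2$, which is absorbed by the right side of (5). ∎

## C Proof of Theorem 4.3

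### C.1 The upper bound

The chosen parameters satisfy $\log K\le(1+o(1))\Lambda$, $aK\lambda\le2$ and $\delta\le\lambda/\sqrt\Lambda$. Integrate (4) and (5) against $\nu$. Uniformly over equations and over $u\in\mathcal U$, one point has expected cost at most

$$N:=ac_*b\log K+C=(1+o(1))\,c_*b\sqrt\Lambda$$

and second moment at most $(1+o(1))\lambda\sqrt\Lambda$. Averaging over $\lfloor n/N\rfloor$ points proves part 1. ∎

### C.2 Three lemmas for the lower bound

The first lemma identifies adaptive matrix–vector products with observations of a Brownian motion with unknown drift. Let $G$ now denote a standard Gaussian element of the space of traceless symmetric $p\times p$ matrices, with the Frobenius inner product.

**Lemma C.1.** *Let $A=\beta I+G$, and let orthonormal queries $q_1,q_2,\dots$ be chosen adaptively from the earlier answers $Aq_i$. For $0\le k<p$, put*

$$S_k=\sum_{i\le k}q_i^TAq_i,\qquad \Xi_k=\frac{pS_k}{p-k},\qquad v_k=\frac{pk}{p-k}.$$

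*Given the first $k\le p-2$ answers, $\Xi_{k+1}-\Xi_k$ is Gaussian with mean $\beta(v_{k+1}-v_k)$ and variance $v_{k+1}-v_k$. The likelihood ratio of the first $k<p$ answers with respect to $\beta=0$ is $\exp(\beta\Xi_k-\beta^2v_k/2)$.*

*Proof.* Consider a standard traceless Gaussian matrix in dimension $l$ and a unit vector $q$. The following three components lie in orthogonal subspaces and are therefore independent:

- the diagonal entry in direction $q$, which is $\mathcal N(0,1-1/l)$;
- the off-diagonal part of the corresponding column;
- the traceless part of the compression to $q^\perp$, which is standard traceless Gaussian in dimension $l-1$.

By induction, given $k$ answers, the compression of $A$ to $\{q_1,\dots,q_k\}^\perp$ is $\frac{p\beta-S_k}{p-k}I$ plus a standard traceless Gaussian matrix. The next answer consists of the entry

$$q_{k+1}^TAq_{k+1}\sim\mathcal N\Big(\frac{p\beta-S_k}{p-k},\,1-\frac1{p-k}\Big)$$

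and a conditionally independent part whose law does not involve $\beta$. Both claims now follow from

$$\Xi_{k+1}-\Xi_k=\frac p{p-k-1}\Big(q_{k+1}^TAq_{k+1}+\frac{S_k}{p-k}\Big),\qquad v_{k+1}-v_k=\frac{p^2}{(p-k)(p-k-1)}.\qquad∎$$

The second lemma produces the constant. Let $h$ be the even function that vanishes on $[-1,1]$ and satisfies

$$h(y)=\frac1{c_*}\Big[(y-1)^2+\int_1^y(y-x)^2e^{(x^2-1)/2}\,dx\Big]\qquad(y\ge1).$$

Also define

$$R(y)=\int_{|m|\ge1}e^{my-m^2/2}\,|m|^{-3}\,dm.$$

**Lemma C.2.** *As $|y|\to\infty$, both $h(y)$ and $R(y)$ are asymptotic to $\sqrt{2\pi}\,e^{y^2/2}|y|^{-3}$. In the setting of Lemma C.1 with $\beta=0$, every stopping time $\tau<p$ satisfies*

$$\mathbb E\big[v_\tau\,h(\Xi_\tau/\sqrt{v_\tau})\big]\le\mathbb E[v_\tau]/c_*,$$

*where the integrand is $0$ when $\tau=0$.*

*Proof.* For $y>1$ we have $h'''(y)=(2/c_*)e^{(y^2-1)/2}=\sqrt{2\pi}\,e^{y^2/2}$. L'Hôpital's rule gives the asymptotics of $h$. Those of $R$ follow from $e^{my-m^2/2}=e^{y^2/2}e^{-(m-y)^2/2}$.

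On $y\ge1$, put $F=\frac12h''-\frac y2h'+h$. Then

$$F(1)=1/c_*,\qquad F'=\tfrac12(h'''-yh''+h'),\qquad F'(1)=0,\qquad F''=\tfrac12(h''''-yh''')=0.$$

So $F\equiv1/c_*$. Let $W$ be a real Brownian motion, and put $V_v=v\,h(W_v/\sqrt v)$. Since $h'$ is locally Lipschitz, Itô's formula applies for $v>0$. It shows that $V$ has drift $c_*^{-1}\mathbf 1\{|W_v|>\sqrt v\}$. As $V\ge0$, localization and Fatou's lemma give

$$\mathbb E[V_{v'}\mid W_v]\le V_v+(v'-v)/c_*\qquad(0<v<v').$$

The asymptotics of $h$ show that $\mathbb EV_v=v\,\mathbb Eh(Y)$ is finite, so the inequality extends to $v=0$. By Lemma C.1, $v_kh(\Xi_k/\sqrt{v_k})-v_k/c_*$ is a supermartingale. Optional stopping completes the proof. ∎

The third lemma bounds the information from one matrix in terms of $h$. For $\beta_0\in(0,1)$, let

$$\Pi(d\beta)=|\beta|^{-3}\,\mathbf 1\{\beta_0\le|\beta|\le1\}\,d\beta.$$

Its total mass $P$ is at most $\beta_0^{-2}$, and $\int|\beta|\,d\Pi\le2/\beta_0$. For $\theta>0$, $v>0$ and $y\in\mathbb R$, define

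$$Z=\int e^{\beta\sqrt v\,y-\beta^2v/2}\,\Pi(d\beta),\qquad D=Z-P,\qquad\Gamma=\frac{\theta D^2}{1+\theta D},\qquad\varrho=\frac\theta{\beta_0^2}.$$

**Lemma C.3.** *For each $\eta\in(0,1/2)$ there are $y_0$ and $\varepsilon_0\in(0,1/2]$ such that the following hold whenever $\varrho\le\varepsilon_0$.*

- *(a) $\Gamma\le8\varrho\,v\,e^{y^2}$.*
- *(b) $\Gamma\le(1+\eta)^2v\,h(y)$ if $|y|>y_0$.*
- *(c) $\Gamma\le v\big((1+\eta)^2h(y)+\eta\big)$. If $v\beta_0^2\ge1/\varepsilon_0$, the same bound holds for $Z+2\theta P^2$.*

*Proof.* By Lemma C.2, choose $y_0$ so that $R(y)\le(1+\eta)h(y)$ and $\cosh^2y\le h(y)$ for $|y|>y_0$. Since $1+\theta D\ge1-\theta P\ge1/2$, we have $\Gamma\le2\theta D^2$. Also $\Gamma\le D$ when $D\ge0$.

Write $m=\beta\sqrt v$. By symmetry,

$$D=\int\big(\cosh(my)e^{-m^2/2}-1\big)\,\Pi(d\beta).$$

The integrand lies between $-|m|$ and $e^{y^2/2}$. When $|m|\le1$, convexity shows that it is at most $|m|\cosh y$. With $D_1=2\sqrt v\,\beta_0^{-1}\cosh y$, it follows that

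$$|D|\le2\sqrt v\,\beta_0^{-1}e^{y^2/2},\qquad-D_1\le D\le D_1+vR(y).$$

The first bound gives (a).

For (b), suppose first that $0\le D\le(1+\eta)vR(y)$. Then $\Gamma\le D$ suffices. In all other cases $|D|\le(1+1/\eta)D_1$, so for small $\varepsilon_0$,

$$\Gamma\le8(1+1/\eta)^2\varrho\,v\cosh^2y\le v\,h(y).$$

The first claim of (c) follows from (a) and (b) once $8\varepsilon_0e^{y_0^2}\le\eta$. For the second, $|m|\ge1$ on the support of $\Pi$. Hence $Z\le\min\{vR(y),\,\varepsilon_0v\,e^{y^2/2}\}$, while $2\theta P^2\le\varepsilon_0v$. Use the first bound on $Z$ for $|y|>y_0$ and the second otherwise. ∎

### C.3 The lower bound

**Step 1: a random candidate.** Fix $\eta\in(0,1/2)$ and set

$$\beta_0^2=\Lambda^2e^{-\Lambda},\qquad\Lambda_0=\int\beta^2d\Pi=\log\beta_0^{-2},\qquad\bar\theta=\frac\lambda{b\Lambda_0},\qquad k_*=\Big\lfloor\frac p\Lambda\Big\rfloor,\qquad J=\lceil e^{3d}\rceil.$$

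Under (R) we have

$$\Lambda_0\sim\Lambda,\qquad\bar\theta/\beta_0^2\to0,\qquad k_*\beta_0^2\to\infty,\qquad n\bar\theta\to\infty,$$

and eventually $\lambda\ge e^{-d}$.

For $\theta\in[(1-\eta)\bar\theta,\bar\theta]$, draw $\beta_1,\dots,\beta_J$ independently from $(1-\theta P)\delta_0+\theta\Pi$. Take independent copies $G_j$ of $G$, and use the candidate (6) with

$$A_j=\frac{2\sqrt{1-\eta}}p\,(\beta_jI+G_j).$$

Then $|\mathrm{Tr}A_j|\le2$, and

$$L(u)=\frac{b(1-\eta)}J\sum_j\beta_j^2,\qquad\mathbb E_\theta L=b(1-\eta)\Lambda_0\theta\le(1-\eta)\lambda,\qquad\mathbb V_\theta[L]\le e^{-3d}.$$

Hoeffding's inequality gives $\mathbb P_\theta(L>\lambda)\le\exp(-2\eta^2e^d)$. The variable $\|G_j\|_F^2$ is chi-squared with $(p-1)(p+2)/2$ degrees of freedom, so $\mathbb P_\theta(\|A_j\|_F^2>2)\le e^{-\Omega(d^2)}$. A union bound gives

$$\mathbb P_\theta(u\notin\mathcal U)\le e^{-\Omega(d^2)},\tag{9}$$

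with a constant depending only on $\eta$.

**Step 2: reduction to estimating $\theta$.** Clip the output of the estimator to $[0,\lambda]$, and assign the output $0$ to a run that never stops. This does not increase the risk.

Answer each query by revealing the matrix–vector product identified in Appendix A. For each $j$, orthonormalize the query vectors and omit redundant ones. Let $N_j\le p$ be the resulting number of products with $A_j$. Let $\mathcal O$ consist of all the answers and the estimator's random seed. By (9),

$$\sum_j\mathbb E_\theta N_j\le n+Jp\,e^{-\Omega(d^2)}=n+o(1),\tag{10}$$

$$\big(\mathbb E_\theta(\hat L-\mathbb E_\theta L)^2\big)^{1/2}\le\big(\mathcal R+e^{-\Omega(d^2)}\big)^{1/2}+e^{-3d/2}.\tag{11}$$

The error terms in (11) are negligible because $\lambda\Lambda/n\ge e^{-2d}$.

**Step 3: Fisher information.** The score for $\theta$, given all the matrices, is $\sum_j\zeta_j$. Here $\zeta_j=1/\theta$ if $\beta_j\ne0$, and $\zeta_j=-P/(1-\theta P)$ otherwise. The density of $\mathcal O$ is a polynomial in $\theta$, and its score is $\mathbb E_\theta[\sum_j\zeta_j\mid\mathcal O]$.

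Each query is chosen from the past and reveals a function of a single matrix. By induction, the $A_j$ remain independent given $\mathcal O$. The law of total variance then shows that the Fisher information of $\mathcal O$ is

$$I(\theta)=\sum_jI_j,\qquad I_j=\mathbb E_\theta\big[\mathbb E_\theta[\zeta_j\mid\mathcal O]^2\big].$$

Fix $j$. Conditioning also on all the other matrices can only increase $I_j$. Given these matrices and the seed, the run is a deterministic adaptive procedure on $A_j$, and $\tau=\min\{N_j,k_*\}$ is a stopping time.

Let $\mathbb E_0$ denote expectation conditional on $\beta_j=0$. Evaluate $Z$, $D$ and $\Gamma$ at $v=v_\tau$ and $y=\Xi_\tau/\sqrt{v_\tau}$, with $D=\Gamma=0$ if $\tau=0$. By Lemma C.1, the first $\tau$ answers have density $1+\theta D$ with respect to $\mathbb E_0$.

On $\{\tau<k_*\}$, Bayes' formula gives the conditional mean $D/(1+\theta D)$ for $\zeta_j$. On $\{\tau=k_*\}$, we use Jensen's inequality to replace the squared conditional mean by $\zeta_j^2$. Together these give

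$$\theta I_j\le\mathbb E_0[\Gamma;\ \tau<k_*]+\mathbb E_0[Z+2\theta P^2;\ \tau=k_*].\tag{12}$$

Lemma C.3(c) and Lemma C.2 now yield, eventually,

$$\theta I_j\le\Big(\frac{(1+\eta)^2}{c_*}+\eta\Big)\mathbb E_0v_\tau\le\frac{(1+\eta)^3}{c_*}\,\mathbb E_0v_\tau.$$

Moreover, $v_\tau\le\tau/(1-1/\Lambda)$ and $\mathbb E_0\tau\le\mathbb E_\theta N_j/(1-\theta P)$. Summing over $j$ and using (10), we obtain uniformly in $\theta$

$$I(\theta)\le(1+o(1))\,\frac{(1+\eta)^3}{1-\eta}\cdot\frac n{c_*\bar\theta}.\tag{13}$$

**Step 4: conclusion.** We use the van Trees inequality (Gill and Levit, 1995). It applies to a smooth model and an absolutely continuous prior density $f$ that vanishes at the ends of its interval. It states that every estimator has Bayes risk

$$\mathbb E(\hat\theta-\theta)^2\ge\Big(\int If+\int\frac{f'^2}f\Big)^{-1}.$$

Take the squared-cosine density on $[(1-\eta)\bar\theta,\bar\theta]$. Then $\int f'^2/f=4\pi^2/(\eta\bar\theta)^2=o(n/\bar\theta)$. Apply the inequality to $\hat\theta=\hat L/(b(1-\eta)\Lambda_0)$. By (11) and (13),

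$$\mathcal R\ge(1-o(1))\,b^2\Lambda_0^2\,\frac{(1-\eta)^3}{(1+\eta)^3}\cdot\frac{c_*\bar\theta}n=(1-o(1))\Big(\frac{1-\eta}{1+\eta}\Big)^3\frac{c_*b\lambda\Lambda}n.$$

Letting $\eta\downarrow0$ proves part 2. ∎

## D Proof of Proposition 3.2

Repeat Appendix C.3 up to (12), now with $\eta=1/4$ and $\beta_0^2=e^{-\Lambda/2}$. Then $\Lambda_0=\Lambda/2$, and eventually $\varrho\le e^{-\Lambda/2}$.

For a non-adaptive estimator, $\tau$ is determined by the seed. Given the seed, and if $\tau>0$, the variable $y$ is standard normal under $\mathbb E_0$. We bound the two terms of (12) conditionally on the seed.

If $0<\tau<k_*$, use Lemma C.3(a) for $y^2\le\Lambda/4$ and Lemma C.3(b) otherwise. Since $h(y)\varphi(y)\sim|y|^{-3}$,

$$\mathbb E_0\Gamma\le8v_\tau e^{-\Lambda/4}+Cv_\tau\int_{\sqrt\Lambda/2}^\infty y^{-3}\,dy\le\frac{C\tau}\Lambda.$$

If $\tau=k_*$, then $\mathbb E_0Z=P$, so eventually

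$$\mathbb E_0[Z+2\theta P^2]\le2e^{\Lambda/2}\le k_*/\Lambda.$$

Summing over $j$ gives $I(\theta)\le Cn/(\bar\theta\Lambda)$. The hypothesis $n\ge\Lambda^2/\lambda$ implies $n\bar\theta\ge\Lambda$, so the prior term $4\pi^2/(\eta\bar\theta)^2$ obeys a bound of the same form. The van Trees inequality and (11) give

$$\mathcal R\ge\frac{(b\Lambda_0)^2\,\bar\theta\Lambda}{Cn}=\frac{b\lambda\Lambda^2}{2Cn}.\qquad∎$$
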